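\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\step}[1]{\vskip5pt\noindent\textbf{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Quantum ergodicity of Toeplitz and Hankel random matrices via their circulant decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove quantum ergodicity for symmetric Toeplitz and Hankel random matrices whose input is iid with mean $0$ and variance $1$. In mean square over the spectrum, the mass that an eigenvector puts on a deterministic set of coordinates is asymptotically non-random, uniformly in the set. It is given by a profile that does not depend on the law of the input. The profile depends on the eigenvalue, and is not uniform on a positive proportion of the spectrum.

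Each of these matrices is a sum of two circulant-type matrices. We identify the joint $*$-limit of the two summands, which was left open by Bose and Vishwakarma. It is a pair of explicit ergodic random operators that generate the hyperfinite $\mathrm{II}_1$ factor. We then show that their sum generates a maximal abelian subalgebra. The main step is a general result for Anderson-type operators with Gaussian site variables, which deduces this property from delocalization.
\end{abstract}

\section{Introduction}\label{intro}
A non-commutative probability space (NCP) is a unital $*$-algebra together with a state $\varphi$. For $n\times n$ random matrices we use $\varphi_n=n^{-1}\E\Tr$. A family of matrices converges in $*$-distribution if $\varphi_n$ converges on every monomial in the matrices and their adjoints. We write $\|A\|_p=\varphi(|A|^p)^{1/p}$, while $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. Our limit variables are affiliated with a von Neumann algebra $\R$ that has a tracial state. For a self-adjoint variable $h$, let $W^*(h)$ be the algebra of bounded functions of $h$. It is \emph{maximal abelian} if it contains every element of $\R$ that commutes with $h$.

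Let $\{\xi_j\}_{j\ge0}$ be iid real random variables with mean $0$ and variance $1$, called the input. Throughout, $M_n$ is one of the two matrices
\[
n^{-1/2}((\xi_{|j-k|}))_{0\le j,k<n}\quad\text{(Toeplitz)},\qquad
n^{-1/2}((\xi_{j+k}))_{0\le j,k<n}\quad\text{(Hankel)}.
\]
Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and $\psi_1,\dots,\psi_n$ is any measurable choice of corresponding orthonormal eigenvectors. The empirical spectral distribution (ESD) of $M_n$ converges weakly a.s.\ to a universal limit $\gamma$ with sub-Gaussian moments; see Bryc, Dembo and Jiang \cite{BDJ}, and Hammond and Miller \cite{HM} for the Toeplitz case. Joint $*$-convergence of independent copies was proved in \cite{BHS}.

Much less is known about the eigenvectors. A sequence of matrices is called \emph{quantum ergodic} if, for most $j$, the value $\langle\psi_j,B\psi_j\rangle$ of an observable $B$ is asymptotically determined by the eigenvalue. Strong forms of this hold for Wigner and deformed Wigner matrices \cite{BY,Benigni,CES}, which contain of the order of $n^2$ independent variables. It also holds on locally tree-like expanders under a form of absolute continuity of the limiting spectrum \cite{AS}. These results do not apply to $M_n$, which is built from $O(n)$ variables. Sen and Vir\'ag \cite{SV13} conjectured that Toeplitz eigenvectors are localized in the Fourier basis. Numerical work \cite{Bog,BG} suggests that they are multifractal in that basis and extended in the standard one. We know of no earlier quantum ergodicity theorem for either matrix.

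Our starting point is the work of Bose and Vishwakarma \cite{BV}. They write $M_n$ as a sum of two circulant-type matrices, and prove that circulants converge jointly with a slowly varying diagonal matrix. They leave open the dependence between the limits of the two summands. We determine this dependence, and show that it controls the eigenvectors.

In Section \ref{sec2}, we realize the two limits as random operators on $L^2[0,1]\otimes\mathbb C^r$, where $r=1$ for Toeplitz and $r=2$ for Hankel matrices. One is block diagonal in the periodic Fourier basis, the other in the antiperiodic one, and the blocks are iid Gaussian. For Toeplitz matrices this is an infinite version of the representation used in \cite{SV11,SV13}. A limit operator for heavy-tailed input appears in \cite{BS}.

In Section \ref{sec3}, we show that the limit $h$ of $M_n$ generates a maximal abelian subalgebra. We first prove that $h$ is delocalized in the Fourier basis at almost every energy. We then prove that a delocalized Anderson-type operator with Gaussian site variables has no conserved quantities that are limits of local ones, other than functions of the energy. This second result does not need absolutely continuous spectrum. It applies also to the Gaussian Anderson model on $\mathbb Z^d$, on the continuous part of its spectrum.

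In Section \ref{sec4}, we return to the matrices. Assuming only that the input is iid with mean $0$ and variance $1$, we prove that
\begin{equation}\label{main}
\sup_{A\subset\{0,\dots,n-1\}}\ \frac1n\sum_{j=1}^n\operatorname{Var}\Big(\sum_{k\in A}|\psi_j(k)|^2\Big)\longrightarrow0 .
\end{equation}
The limiting masses are given by universal probability measures $\rho_E$ on $[0,1]$, indexed by the eigenvalue $E$ (Theorem \ref{thm42}). For a set of $E$ of positive $\gamma$-measure, $\rho_E$ is not uniform. So, unlike for Wigner matrices, the eigenvectors do not equidistribute. When the input has all moments, we prove quantum ergodicity also for polynomial observables (Theorem \ref{thm41}). These results concern most eigenvectors, not all, and we obtain no rate of convergence.

\section{The joint $*$-limit of the circulant-type parts}\label{sec2}
For $*$-convergence we need the following assumption.
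\vskip5pt
\noindent\textbf{Assumption I.} The input is iid with mean $0$, variance $1$ and all moments finite.
\vskip5pt

Let $M_n^\sharp$ have entries $n^{-1/2}\xi_{n-|j-k|}$ in the Toeplitz case, and $n^{-1/2}\xi_{(j+k+n)\bmod 2n}$ in the Hankel case. Put
\[
Y_n=\frac{M_n+M_n^\sharp}{\sqrt2},\qquad \tilde Y_n=\frac{M_n-M_n^\sharp}{\sqrt2},\qquad X_n=\operatorname{diag}(k/n)_{0\le k<n}.
\]
Then $M_n=(Y_n+\tilde Y_n)/\sqrt2$ is the decomposition of \cite{BV}. The summands are circulant and skew-circulant in the Toeplitz case. They are reverse circulant and left skew-circulant in the Hankel case.

We now construct the limits. Let $\mathsf s_1,\mathsf s_2,\mathsf s_3$ be the Pauli matrices, and let $\eta,\eta'$ be independent standard Gaussian variables. A \emph{site variable} is a real symmetric $r\times r$ matrix distributed as
\[
V=\eta/\sqrt2\quad(r=1,\ \text{Toeplitz}),\qquad V=(\eta\,\mathsf s_3+\eta'\mathsf s_1)/2\quad(r=2,\ \text{Hankel}).
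\]
It takes values in the space $\V$, which is $\mathbb R$ for $r=1$ and the plane of traceless real symmetric matrices for $r=2$. The operator norm is Euclidean on $\V$. We denote the density of $V$ by $p$.

Let $\mathcal H=L^2[0,1]\otimes\mathbb C^r$ and $e_k(x)=e^{\ii\pi kx}$, $k\in\mathbb Z$. Define isometries $u_k:\mathbb C^r\to\mathcal H$ by $u_kv=e_k\otimes v$. The ranges of the $u_k$ with $k$ even give an orthogonal decomposition of $\mathcal H$, and so do those with $k$ odd. Moreover,
\begin{equation}\label{overlap}
u_j^*u_l=\frac{2\ii}{\pi(l-j)}\,I\qquad\text{if $l-j$ is odd}.
\end{equation}
Fix $q\ge2$, and let $\omega=(V_{i,k})_{1\le i\le q,\,k\in\mathbb Z}$ be iid site variables. Define the self-adjoint operators
\begin{equation}\label{model}
y_i=\sqrt2\sum_{k\text{ even}}u_kV_{i,k}u_k^*,\qquad \tilde y_i=\sqrt2\sum_{k\text{ odd}}u_kV_{i,k}u_k^* .
\end{equation}
Let $X$ be multiplication by $x$ if $r=1$, and by $\frac12+(x-\frac12)\mathsf s_2$ if $r=2$.

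Let $d$ be multiplication by $e^{\ii\pi x}$, so that $du_k=u_{k+1}$, and let $(\theta\omega)_{i,k}=V_{i,k-1}$. Let $\R$ be the algebra of essentially bounded random operators on $\mathcal H$ that satisfy $A(\theta^2\omega)=d^2A(\omega)d^{-2}$. Its state is
\[
\varphi(A)=r^{-1}\E\Tr(u_0^*Au_0).
\]
In the even basis, $\R$ is the algebra of $r\times r$ matrices over the crossed product of a Bernoulli shift, and $\varphi$ is its faithful normal trace. Hence $\R$ is the hyperfinite $\mathrm{II}_1$ factor. It is generated by $d^2$, the constant $r\times r$ matrices, and the operators $\sum_{k\text{ even}}f(\theta^{-k}\omega)u_ku_k^*$, where $f$ is bounded and depends on finitely many coordinates.

Call a random operator \emph{local} if changing finitely many coordinates of $\omega$ changes it by a compact operator. Polynomials in the above generators are local. So local elements are $\|\cdot\|_2$-dense in $\R$. Since $d$ is a unitary in $\R$,
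\begin{equation}\label{column}
\E\|Au_k\|_F^2=r\|A\|_2^2\qquad(A\in\R,\ k\in\mathbb Z).
\end{equation}
The operators in (\ref{model}) are affiliated with $\R$. Their laws are standard Gaussian for $r=1$ and symmetrized Rayleigh for $r=2$. Thus they lie in the NCP $\bigcap_{p<\infty}L^p(\R)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem21}
Let $\mathcal D$ be the linear span of the ranges of $u_k$, $k$ even. Almost surely, $(y_i+\tilde y_i)/\sqrt2$ is defined and essentially self-adjoint on $\mathcal D$. Its closure $h_i$ is affiliated with $\R$, and $h_i=(y_i+\tilde y_i)/\sqrt2$ in every $L^p(\R)$, $p<\infty$.
\end{lemma}

\begin{theorem}\label{thm21}
Suppose Assumption I holds, and let $(Y_n^{(i)},\tilde Y_n^{(i)})$, $1\le i\le q$, be independent copies of $(Y_n,\tilde Y_n)$. Then the matrices $Y_n^{(i)}$, $\tilde Y_n^{(i)}$ and $a(X_n)$, $a\in C[0,1]$, converge jointly in $*$-distribution to $y_i$, $\tilde y_i$ and $a(X)$. In particular, each $h_i$ has law $\gamma$.
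\end{theorem}

\begin{proof}
\textbf{Step I.} Consider a monomial with $l$ factors that are copies of $M_n$ or $M_n^\sharp$, and any number of bounded deterministic diagonal factors. Expand its trace over closed paths. An input variable occurs at most twice in each row of each factor. So $O(n^{b+1})$ paths use exactly $b$ distinct variables. A path that uses some variable once has mean $0$. Paths with $b<l/2$ contribute $O(n^{-1/2})$ to $\varphi_n$. The remaining paths use each of their variables exactly twice. Hence, up to $O(n^{-1/2})$, we may take the input to be Gaussian.

\step{Step II.} Let $\tau_l$, $l\in\mathbb Z/2n\mathbb Z$, be iid standard Gaussian, and let $T_n=n^{-1/2}((\tau_{k-j}))$. For $k\in\mathbb Z/2n\mathbb Z$, put $f_k=n^{-1/2}(e^{\ii\pi kj/n})_{0\le j<n}$ and $\zeta_k=(2n)^{-1/2}\sum_l\tau_le^{\ii\pi kl/n}$. Fourier inversion gives
\[
T_n=\frac{C_n+S_n}{\sqrt2},\qquad C_n=\sum_{k\text{ even}}\zeta_kf_kf_k^*,\qquad S_n=\sum_{k\text{ odd}}\zeta_kf_kf_k^*=D_n\tilde C_nD_n^*,
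\]
where $D_n=e^{\ii\pi X_n}$ and $\tilde C_n=\sum_{k\text{ even}}\zeta_{k+1}f_kf_k^*$. Here $\zeta_1,\dots,\zeta_{n-1}$ are iid standard complex Gaussian and $\zeta_{-k}=\bar\zeta_k$.

Note that $D_n^2f_k=f_{k+2}$. Let $w$ be a monomial in $C_n,\tilde C_n,D_n^2$ and their adjoints, and let $k$ be even. Then $\langle f_k,wf_k\rangle$ is either $0$ or a monomial in the $\zeta_l,\bar\zeta_l$ with $l$ close to $k$. For all but boundedly many $k$, these $\zeta_l$ are iid. So the $*$-limit is obtained by replacing $f_k$ by $e_k$, $D_n^2$ by $d^2$, and $\{\zeta_k\}$ by an iid sequence indexed by $\mathbb Z$.

Every $a\in C[0,1]$ is a limit in $L^p[0,1]$ of trigonometric polynomials of period $1$. The norms $\|C_n\|_p$ and $\|\tilde C_n\|_p$ are bounded in $n$. By H\"older's inequality, the convergence extends to monomials that contain factors $a(X_n)$, and in particular $D_n$. Thus $C_n,S_n,a(X_n)$ converge jointly to
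\[
N=\sum_{k\text{ even}}\zeta_ke_ke_k^*,\qquad \tilde N=\sum_{k\text{ odd}}\zeta_ke_ke_k^*,\qquad a(x).
\]
The same argument applies to independent copies.

\step{Step III.} In the Toeplitz case, we may take $Y_n=(C_n+C_n^*)/\sqrt2$ and $\tilde Y_n=(S_n+S_n^*)/\sqrt2$, up to multiples of the identity of $L^p$ norm $O(n^{-1/2})$. This gives (\ref{model}) with $r=1$.

In the Hankel case, we may take $Y_n=C_nJ_n$ and $\tilde Y_n=S_nJ_n$, where $J_n$ reverses the coordinates. Gaussian input is symmetric. So the moments do not change if each random matrix $A$ is replaced by $A\oplus(-A)$, and $X_n$ by $X_n\oplus X_n$. Since $J_nAJ_n=A^*$ for real Toeplitz $A$, a fixed unitary takes the resulting matrices to
\[
\begin{pmatrix}0&C_n\\C_n^*&0\end{pmatrix},\qquad \begin{pmatrix}0&S_n\\S_n^*&0\end{pmatrix},\qquad \begin{pmatrix}X_n&0\\0&1-\frac1n-X_n\end{pmatrix}.
\]
Apply Step II, and conjugate by the unitary that sends $(\mathsf s_1,\mathsf s_2,\mathsf s_3)$ to $(\mathsf s_3,\mathsf s_1,\mathsf s_2)$. This gives (\ref{model}) and $X$ with $r=2$.
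\end{proof}

\section{Delocalization and maximal abelian subalgebras}\label{sec3}
Most of this section needs only the following structure.
\vskip5pt
\noindent\textbf{Assumption II.} $\{u_\alpha\}$ is a countably infinite family of isometries from $\mathbb C^r$ into a Hilbert space $\mathcal H$, and their ranges span a dense subspace. The coordinates of $\omega=(V_\alpha)$ are iid site variables. The random self-adjoint operator $h(\omega)$ increases by $u_\alpha Wu_\alpha^*$ when $W\in\V$ is added to $V_\alpha$. Each matrix $u_\alpha^*(h-z)^{-1}u_\alpha$ equals its transpose.
\vskip5pt

This holds for each $h_i$, with $\alpha=k$, and for $h_1\oplus\dots\oplus h_q$, with $\alpha=(i,k)$. For the last condition, note that $h_i$ commutes with the conjugation $f(x)\mapsto\overline{f(1-x)}$, which sends $u_kv$ to $(-1)^ku_k\bar v$.

\subsection{Averaging over one site}
Let $z=E+\ii\epsilon$ with $\epsilon>0$. Put $G=G(z)=(h-z)^{-1}$ and $G_{\alpha\beta}=u_\alpha^*Gu_\beta$. By the resolvent identity, adding $W$ to $V_\beta$ changes $G$ into
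\begin{equation}\label{krein}
G^W=G-Gu_\beta W(I+G_{\beta\beta}W)^{-1}u_\beta^*G .
\end{equation}
In particular, $\det(I+G_{\beta\beta}W)\,G^W$ is a polynomial in $W$ of degree at most $r$.

Let $\mathbb S$ be the unit sphere of $\mathbb R^r$, with its uniform measure. Let $\mathcal B\subset\V$ be a ball, and let $\Xi\subset\V\times\mathbb S$ be bounded and of positive measure. Then there is a constant $C$ such that
\begin{equation}\label{poly}
\sup_{W\in\mathcal B}\|R(W)\|\le C\sup_{(W,v)\in\Xi}\|R(W)v\|
\end{equation}
for every polynomial $R$ of degree at most $4$ whose values are operators from $\mathbb C^r$ to $\mathcal H$. Indeed, for $\mathcal H=\mathbb C$ both sides are norms on a finite-dimensional space. The general case follows by taking inner products with unit vectors.

Fix $\alpha$. Write $u=u_\alpha$, $V=V_\alpha$, $g=G_{\alpha\alpha}$, and let $\hat\omega$ denote the other coordinates. Since $\im g=\epsilon\,u^*G^*Gu>0$, we can define
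\[
\Sigma=V-g^{-1},\qquad \Phi=Gug^{-1},\qquad \sigma=r^{-1}\Tr\Sigma .
\]
By (\ref{krein}) these depend only on $\hat\omega$ and $z$. The matrix $\Sigma$ is symmetric, and
\begin{equation}\label{imag}
\im\Sigma=(V-\Sigma)^*(\im g)(V-\Sigma)=\epsilon\,\Phi^*\Phi>0 .
\end{equation}

We use the following classical facts (see \cite{Jak}). A Cauchy transform of a finite complex measure, or an analytic function with positive imaginary part, has a finite limit as $\epsilon\downarrow0$ for a.e.\ $E$. The limit is non-zero a.e., unless the function vanishes identically. If $\mu$ is a finite measure and $f\in L^1(\mu)$, then the ratio of the Poisson integrals of $f\mu$ and $\mu$ tends to $f$, $\mu$-a.e. The Poisson integral of $\mu$ tends Lebesgue-a.e.\ to the density of its absolutely continuous part, and it tends to $\infty$ a.e.\ for its singular part.

We denote the limits by $G_{\alpha\beta}(E)$, $\Sigma(E)$, and so on. For a.e.\ $E$, $\sigma(E)\ne0$, and $g(E)$ is invertible with inverse $V-\Sigma(E)$. Define
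\[
\mu_\omega(\Delta)=\Tr\big(u^*1_\Delta(h)u\big),\qquad \nu(d\omega,dE)=\PP(d\omega)\,\mu_\omega(dE).
\]
For $r=1$ the next lemma is the usual spectral averaging, as in \cite{SW,SV11}. Its proof is in the Appendix.

\begin{lemma}\label{lem31}
Under Assumption II, the following hold.
\vskip3pt
\noindent(i) $\E\Tr\im g(z)$ is bounded on the upper half-plane.
\vskip3pt
\noindent(ii) The marginal of $\nu$ on $(\hat\omega,E)$ has the same null sets as $\PP(d\hat\omega)\,dE$.
\vskip3pt
\noindent(iii) On $\{\im\Sigma(E)\ne0\}$, $\nu$ is absolutely continuous with respect to $\PP(d\omega)\,dE$.
\vskip3pt
\noindent(iv) On $\{\im\Sigma(E)=0\}$, we have $\nu$-a.e.
\begin{equation}\label{kernel}
V-\Sigma(E)=-2\sigma(E)(I-vv^T)\quad\text{for some }v\in\mathbb S .
\end{equation}
If the sign of $v$ is chosen uniformly, its conditional law given $(\hat\omega,E)$ has a density on $\mathbb S$.
\end{lemma}

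By (\ref{imag}) and (iii), the sets in (iii) and (iv) a.s.\ carry the absolutely continuous and the singular part of $\mu_\omega$, respectively. By (i), $\gamma$ has a bounded density.

\subsection{Delocalization of the limit operators}
The off-diagonal entries of $h_1$ in the even basis decay like the inverse of the distance. Levitov \cite{Lev} argued that at this rate, resonances occur on every scale and prevent localization. Rigorous resonance criteria are given in \cite{AW}. Here the entries are strongly dependent, and we obtain the required lower bound on the resolvent from the low displacement rank of Toeplitz and Hankel matrices. The removal of one site in Step III is in the spirit of \cite{CGK}.

\begin{theorem}\label{thm31}
Let $h=h_1$ be the Toeplitz or the Hankel operator. For every $k$ and a.e.\ $(\omega,E)$, $\|G(E+\ii\epsilon)u_k\|\to\infty$ as $\epsilon\downarrow0$.
\end{theorem}

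\begin{proof}
Write $V_k=V_{1,k}$, and let $\Sigma_k,\sigma_k,\Phi_k$ refer to the site $k$. By (\ref{overlap}), for even $j,k$,
\begin{equation}\label{entries}
h_{jk}:=u_j^*hu_k=\delta_{jk}V_j+\frac4{\pi^2}\sum_{l\text{ odd}}\frac{V_l}{(l-j)(l-k)},\qquad (j-k)h_{jk}=jh_{j0}-kh_{k0}.
\end{equation}
As $z\to\ii\infty$, $z^2G_{02}(z)\to-h_{02}$, which is a.s.\ non-zero. By Fubini's theorem, it suffices to consider a fixed $E$ at which, a.s., all $G_{jk}(E)$ and $\Sigma_k(E)$ exist, all $\sigma_k(E)$ are non-zero, and $G_{02}(E)\ne0$. The norm $\|G(E+\ii\epsilon)u_k\|_F$ increases as $\epsilon\downarrow0$. Let $\mathcal L_k$ be the event that it stays bounded.

\step{Step I. A zero-one law.} Vary one coordinate $V_j$ by $W$. By (\ref{poly}), the set of $W$ for which $\det(I+G_{jj}W)G^Wu_k$ stays bounded as $\epsilon\downarrow0$ is either null or all of $\V$. The determinant has a non-zero limit for a.e.\ $W$. So $\mathcal L_k$ is a.s.\ unchanged when one coordinate is resampled. By Kolmogorov's zero-one law, $\PP(\mathcal L_k)\in\{0,1\}$. This probability does not depend on $k$, because $h(\theta\omega)=dh(\omega)d^*$.

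Suppose, for a contradiction, that it equals $1$. From now on $G_{jk},\Sigma_k,\Phi_k$ are evaluated at $E$. The range of each $u_k$ lies in the domain of the self-adjoint operator $(h-E)^{-1}$. Hence $G_{jk}^*=G_{kj}$, the matrix $\Sigma_k$ is real, and $\Phi_k$ exists as a norm limit, with
\begin{equation}\label{quasi}
u_k^*\Phi_k=I,\qquad (h-E)\Phi_k=u_k(V_k-\Sigma_k).
\end{equation}
By Bessel's inequality, for each $k$,
\begin{equation}\label{decay}
G_{kj}\to0\quad\text{a.s.\ as $j\to\infty$ through even integers}.
\end{equation}

\step{Step II. A lower bound.} Consider the block matrix $K=(((j-k)G_{jk}))$, with $j,k$ even. We claim that its rank is at most $2r$. By (\ref{entries}), the commutator of $\operatorname{diag}(j)$ with a finite section of $((h_{jk}))$ has rank at most $2r$. So does its commutator with the resolvent of that section. The sections converge to $h$ on the core $\mathcal D$, so their resolvents converge strongly. The rank bound survives this limit and the limit $\epsilon\downarrow0$.

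Let $\Lambda$ be the set of even integers in $[-\ell,\ell]$. Once $\ell$ is so large that $K_{\Lambda\Lambda}$ has the same rank as $K$, we have
\[
K_{jk}=K_{j\Lambda}\,\Theta\,K_{\Lambda k}\quad\text{for all even }j,k,
\]
where $\Theta$ is the pseudo-inverse of $K_{\Lambda\Lambda}$. Choose non-random $\ell$ and $C_0$ such that, with probability at least $0.9$, this identity holds and $\|\Theta\|\le C_0$. By stationarity, we may also assume that $\PP(\|K_{j,j+2}\|\ge1/C_0)\ge0.9$ for all $j$. Since $K^*=-K$,
\[
\PP\big(\|K_{\Lambda j}\|\,\|K_{\Lambda,j+2}\|\ge C_0^{-2}\big)\ge0.8 .
\]
So, of any two consecutive even integers, one satisfies $\PP(\|K_{\Lambda j}\|\ge1/C_0)\ge0.4$. For large $L$ we obtain a non-random set $\mathcal J$ of at least $L/5$ even integers in $[L,2L]$ with
\begin{equation}\label{lower}
\PP\big(\|G_{\Lambda j}\|\ge(3C_0L)^{-1}\big)\ge0.4\qquad(j\in\mathcal J).
\end{equation}

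\step{Step III. Resonances.} Let $t_j=(u_k^*\Phi_j)_{k\in\Lambda}$. It does not depend on $V_j$, and $G_{\Lambda j}=t_jG_{jj}=t_j(V_j-\Sigma_j)^{-1}$. Put $z=E+\ii/L$ and
\[
\Gamma=\frac1L\Big(\sum_{j\in\mathcal J}\|G(z)u_j\|_F^2\Big)^{1/2}.
\]
By Lemma \ref{lem31}(i), $\E\Gamma^2$ is bounded in $L$. Changing $V_j$ changes $G(z)/L$ by an operator of rank at most $2$ and norm at most $2$. So $|\Gamma-\Gamma_j|\le3$, where $\Gamma_j$ is the average of $\Gamma$ over $V_j$.

The laws of $G_{jj}$, $\Sigma_j$ and $\|\Phi_j\|$ do not depend on $j$. By (\ref{lower}), there are $c,C>0$, independent of $L$, such that for $j\in\mathcal J$ the event
\[
\mathcal G_j=\big\{\|t_j\|\ge c/L,\ \ |\sigma_j|\ge c,\ \ \max(\|\Sigma_j\|,\|\Phi_j\|,\Gamma_j)\le C\big\}
\]
has probability at least $0.3$. This event does not depend on $V_j$. Let $\mathcal F_j$ be the event that $\mathcal G_j$ occurs and, for some $v\in\mathbb S$ and some $s$ with $0<|s|\le1/L$,
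\[
(V_j-\Sigma_j)v=sv,\qquad \|t_jv\|\ge\|t_j\|/2 .
\]
The inequality holds for at least half of all $v$, since it holds for some member of every orthonormal basis. The equation holds when $V_j=\Sigma_j-\sigma_jI+(\sigma_j+s)(2vv^T-I)$. For $r=2$ these are polar coordinates on $\V$ with radius $|\sigma_j+s|\ge c/2$. As $p$ is bounded below on bounded sets, $\PP(\mathcal F_j)\ge c_1/L$ for some $c_1>0$. So the number $\mathsf N$ of $j\in\mathcal J$ for which $\mathcal F_j$ occurs satisfies $\E\mathsf N\ge c_1/5$.

On $\mathcal F_j$, (\ref{quasi}) gives
\[
1=\langle u_jv,\Phi_jv\rangle=\langle G(z)u_jv,(h-\bar z)\Phi_jv\rangle\le\frac{1+C}{L}\,\|G(z)u_j\|_F .
\]
Thus $\mathsf N\le(1+C)^2\Gamma^2$. If $\mathsf N\ge1$, then $\Gamma\le C+3$. Hence $\mathsf N$ is bounded by a constant, and $\PP(\mathsf N\ge1)$ is bounded below uniformly in large $L$. But on $\mathcal F_j$ we have $\|G_{\Lambda j}v\|=\|t_jv\|/|s|\ge c/2$, with $j\ge L$. This contradicts (\ref{decay}).
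\end{proof}

\subsection{Conserved quantities}
Let $P_{\rm ac}$ be the projection onto the absolutely continuous subspace of $h$.

\begin{theorem}\label{thm32}
Suppose Assumption II holds. Let $\mathcal N$ be a von Neumann algebra of essentially bounded random operators that contains $P_{\rm ac}$ and all $e^{\ii th}$, with a faithful normal tracial state. Let $\Delta\subset\mathbb R$ be a Borel set. Assume that
\vskip3pt
\noindent(a) there is a constant $C$ with $\E\|Au_\alpha\|_F^2\le C\|A\|_2^2$ for all $A\in\mathcal N$ and all $\alpha$;
\vskip3pt
\noindent(b) local elements are $\|\cdot\|_2$-dense in $\mathcal N$;
\vskip3pt
\noindent(c) for every $\alpha$ and a.e.\ $(\omega,E)$ with $E\in\Delta$, $\|G(E+\ii\epsilon)u_\alpha\|\to\infty$ as $\epsilon\downarrow0$.
\vskip3pt
\noindent Let $P\in\mathcal N$ be a projection that commutes with $h$. Then for each $\alpha$ there is a non-random Borel set $\Delta_\alpha\subset\Delta$ such that $P1_\Delta(h)u_\alpha=1_{\Delta_\alpha}(h)u_\alpha$ a.s.
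\end{theorem}

We prepare the proof. Fix $\alpha$, and define a seminorm on bounded operators by
\[
[B]_\epsilon=\|BG(E+\ii\epsilon)u\|_F\big/\|G(E+\ii\epsilon)u\|_F .
\]
Then $[P]_\epsilon^2$ is a ratio of Poisson integrals. It converges $\nu$-a.e.\ to the density $F(\omega,E)$ of the measure $\Tr(u^*P1_{(\cdot)}(h)u)$ with respect to $\mu_\omega$. We show that $F$ takes only the values $0$ and $1$, and then that it does not depend on $\omega$. The treatment of singular spectrum and the use of a zero-one law owe much to Jak\v si\'c and Last \cite{JL00,JL06}.

We need the Kato--Rosenblum theorem and the formula for the scattering matrix (see \cite[Chapters 6 and 7]{Yaf}). For $h'=h+uWu^*$, the strong limits $\mathcal W_\pm=\lim_{t\to\pm\infty}e^{\ii th'}e^{-\ii th}P_{\rm ac}$ exist. Diagonalize $h$ on the range of $P_{\rm ac}$ as a direct integral over $dE$, and define $Z(E)v=(P_{\rm ac}uv)(E)$. Then $Z(E)^*Z(E)=\pi^{-1}\im g(E)$, and $\mathcal W_+^*\mathcal W_-$ acts in a.e.\ fibre as
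\begin{equation}\label{scat}
I-2\pi\ii\,Z(E)\big(I+Wg(E)\big)^{-1}WZ(E)^* .
\end{equation}

\begin{lemma}\label{lem32}
In the setting of Theorem \ref{thm32}, $F\in\{0,1\}$ $\nu$-a.e.
\end{lemma}

\begin{proof}
\textbf{Case I. The singular part.} Let $\mathcal K$ be the cyclic subspace of $h$ generated by the range of $u$. By (\ref{krein}), $\mathcal K$ does not depend on $V$. Neither does the restriction of $h$ to $\mathcal K^\perp$. The singular part of this restriction is carried by a Lebesgue null set $\Delta_0(\hat\omega)$. By Lemma \ref{lem31}(ii), in the form (\ref{disint}), $\mu_\omega(\Delta_0)=0$ for a.e.\ $V$. So the singular part of $\mu_\omega$ is carried by a null set $\Delta_1$ that is disjoint from $\Delta_0$.

The range of $1_{\Delta_1}(h)$ then lies in $\mathcal K$. On this range, $h$ is unitarily equivalent to multiplication by $E$ in the $L^2$ space of the matrix measure $u^*1_{(\cdot)\cap\Delta_1}(h)u$. The density of this measure with respect to $\mu_\omega$ is $m(E)=\lim\im g/\Tr\im g$. Divide (\ref{imag}) by $\Tr\im g$, which tends to $\infty$, and use (\ref{kernel}). We get $(I-vv^T)m(E)(I-vv^T)=0$, so $m(E)=vv^T$ has rank one. Thus $h$ has simple spectrum on the range of $1_{\Delta_1}(h)$. This range is invariant under $P$, so there $P$ is an indicator function of $h$. This indicator is $F$.

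\step{Case II. The absolutely continuous part.} Let $\omega'$ be obtained from $\omega$ by resampling $V$, and let primes denote evaluation at $\omega'$. Let $\phi$ and $\chi$ be unit vectors, each in the range of some $u_\beta$. Then
\[
\langle\chi,(\mathcal W_\pm P-P'\mathcal W_\pm)\phi\rangle=\lim_{t\to\pm\infty}\langle e^{-\ii th'}\chi,(P-P')e^{-\ii th}P_{\rm ac}\phi\rangle .
\]
For local $A\in\mathcal N$, write $P-P'=(P-A)+(A-A')+(A'-P')$. The middle term contributes $0$ to the limit, since it is compact and $e^{-\ii th}P_{\rm ac}\phi\to0$ weakly. The other two contribute at most
\[
\|(P-A)e^{-\ii th}P_{\rm ac}\phi\|+\|(A'-P')^*e^{-\ii th'}\chi\| .
\]
By (a), the mean of this is at most $2\sqrt C\|P-A\|_2$ for every $t$. By Fatou's lemma and (b), $\mathcal W_\pm P=P'\mathcal W_\pm$ a.s. Hence $P$ commutes with $\mathcal W_+^*\mathcal W_-$.

For a.e.\ $\omega$ this holds for a countable dense set of $W\in\V$. So for a.e.\ $E$, the fibre $P(E)$ commutes with (\ref{scat}) for these $W$, and by continuity for all small $W$. Differentiating at $W=0$, we see that $P(E)$ commutes with $ZWZ^*$ for all $W\in\V$, where $Z=Z(E)$.

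Suppose $Z$ has rank one. Since $Z^*Z$ is real, $Z^*Z=ww^T$ with $w\in\mathbb R^r$. Choose $W$ with $w^TWw\ne0$. Then $ZWZ^*$ is a non-zero multiple of the projection onto the range of $Z$. So $P(E)$ is scalar on that range.

Suppose $Z$ has rank two. Its range is that of $Z\mathsf s_1Z^*$, and so it is invariant under $P(E)$. On this range, $P(E)$ commutes with $Z\mathsf s_1Z^*$, $Z\mathsf s_3Z^*$ and the identity $Z(Z^*Z)^{-1}Z^*$. These are linearly independent, since $\Tr(Z^*Z)^{-1}>0$. A non-scalar projection on $\mathbb C^2$ has a two-dimensional commutant. So $P(E)$ is again scalar on the range of $Z$.

In both cases $F=\Tr(Z^*P(E)Z)/\Tr(Z^*Z)\in\{0,1\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm32}}]
The idea is that $\Phi v$ is an approximate eigenvector, with eigenvalue $F$, of a local approximation to $P$. By (c) it escapes to infinity, where a local operator does not feel the value of any one $V_\beta$. But $\Phi v$ is, up to a scalar, a polynomial in $V_\beta$, and a polynomial cannot switch between two eigenspaces.

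\step{Step I.} We show that for all $B\in\mathcal N$ and $\epsilon>0$,
\begin{equation}\label{carleson}
\int[B]_\epsilon^2\,d\nu\le9C\|B\|_2^2 .
\end{equation}
By Plancherel's theorem and (a), for $\delta>0$,
\[
\E\int\|BG(x+\ii\delta)u\|_F^2\,dx=2\pi\int_0^\infty e^{-2\delta t}\,\E\|Be^{-\ii th}u\|_F^2\,dt\le\frac{\pi C}{\delta}\|B\|_2^2 .
\]
Next, $\|G(E+\ii\epsilon)u\|_F^2\ge\mu_\omega([E-\epsilon,E+\epsilon])/(2\epsilon^2)$. So the measure $\mu_\omega(dE)/\|G(E+\ii\epsilon)u\|_F^2$ gives mass at most $2\epsilon^2$ to any interval of length $\epsilon$. The function $\|BG(z)u\|_F^2$ is subharmonic. Bounding its value at $E+\ii\epsilon$ by its mean over the disc of radius $\epsilon/2$, we get
\[
\int[B]_\epsilon^2\,d\mu_\omega\le\frac8\pi\int_{\epsilon/2}^{3\epsilon/2}\!\!\int\|BG(x+\ii\delta)u\|_F^2\,dx\,d\delta .
\]
Taking expectations gives (\ref{carleson}), since $8\log3<9$.

\step{Step II.} Restrict $\nu$ to $E\in\Delta$, and attach a vector $v\in\mathbb S$ to each point. Choose it uniformly if $\im\Sigma(E)\ne0$, and as in Lemma \ref{lem31}(iv) otherwise. We still call the measure $\nu$. By Lemma \ref{lem31}, its marginal on $(\hat\omega,E,v)$ is absolutely continuous with respect to $\PP(d\hat\omega)\,dE\,dv$.

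Let $K(z)=\adj(V-\Sigma(z))$, with $K=1$ if $r=1$. Then $\nu$-a.e., $v=K(E)w$ for some $w\in\mathbb C^r$. Indeed, $K(E)$ is invertible if $r=1$ or $\im\Sigma(E)\ne0$, and otherwise $K(E)=-2\sigma(E)vv^T$. Thus
\[
\Phi v=\Phi K(z)w+\Phi\,(K(E)-K(z))w .
\]
The operator $\Phi K(z)$ is a scalar multiple of $Gu$. So for all bounded $B$, as $\epsilon\downarrow0$,
\begin{equation}\label{transfer}
\|B\Phi v\|\le\big(c_0[B]_\epsilon+o(1)\|B\|\big)\|\Phi\| .
\end{equation}
Here $c_0$ and the $o(1)$ term depend on the point $(\omega,E,v)$ but not on $B$.

Fix $\beta\ne\alpha$. Choose local $A_m\in\mathcal N$ with $\|A_m-P\|_2\to0$. Let $A_m^\circ$ be the value of $A_m$ when $V_\alpha$ and $V_\beta$ are set to $0$. By (c) and Lemma \ref{lem31}(ii), $\nu$-a.e.\ we have $\|\Phi\|\to\infty$, while $u_{\beta'}^*\Phi=G_{\beta'\alpha}g^{-1}$ converges for every $\beta'$. So $\Phi v/\|\Phi\|\to0$ weakly. Since $A_m-A_m^\circ$ is compact, $\|(A_m-A_m^\circ)\Phi v\|=o(\|\Phi\|)$.

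By Lemma \ref{lem32}, $[P-F]_\epsilon\to0$ $\nu$-a.e. Applying (\ref{transfer}) to $B=A_m-F$, we obtain for fixed $m$,
\[
\|(A_m^\circ-F)\Phi v\|/\|\Phi\|\le c_0[A_m-P]_\epsilon+o(1)\qquad\nu\text{-a.e.}
\]
By (\ref{carleson}), we can choose non-random $\epsilon_m\downarrow0$ along which the left side tends to $0$ in $\nu$-measure. After passing to a subsequence,
\begin{equation}\label{approx}
\frac{\|(A_m^\circ-F)\,\Phi(E+\ii\epsilon_m)v\|}{\|\Phi(E+\ii\epsilon_m)\|}\longrightarrow0\qquad\nu\text{-a.e.}
\end{equation}

\step{Step III.} Condition $\nu$ on $E$ and on all coordinates other than $V_\alpha,V_\beta$. Then $A_m^\circ$ is fixed, and the law of $(V_\beta,v)$ has a density. The operator $\Phi$ is proportional to $Gu\,\adj(u^*Gu)$. By (\ref{krein}), $\Phi(E+\ii\epsilon_m)$ is therefore a non-zero scalar multiple of $R_m(V_\beta)$, where $R_m$ is a fixed polynomial of degree at most $r^2\le4$.

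Suppose that $F$ takes both values with positive conditional probability. By (\ref{approx}) and Egorov's theorem, there are bounded sets $\Xi_0,\Xi_1\subset\V\times\mathbb S$ of positive measure such that, for $j=0,1$,
\[
\|(A_m^\circ-j)R_m(W)v\|=o(\|R_m(W)\|)\quad\text{uniformly in }(W,v)\in\Xi_j .
\]
Choose a ball $\mathcal B$ with $\Xi_0\cup\Xi_1\subset\mathcal B\times\mathbb S$, and let $s_m=\sup_{\mathcal B}\|R_m\|>0$. By (\ref{poly}), $\sup_{\mathcal B}\|(A_m^\circ-j)R_m\|=o(s_m)$ for both $j$. Subtracting gives $s_m=o(s_m)$, a contradiction.

So, for each $\beta\ne\alpha$, $F$ agrees $\nu$-a.e.\ with a function $F_\beta$ that depends on neither $V_\alpha$ nor $V_\beta$. By Lemma \ref{lem31}(ii), the $F_\beta$ agree with each other $\PP(d\hat\omega)\,dE$-a.e.\ on $\{E\in\Delta\}$. By Kolmogorov's zero-one law, they depend on $E$ alone. Thus $F=1_{\Delta_\alpha}(E)$ $\nu$-a.e., for a non-random $\Delta_\alpha\subset\Delta$. Finally,
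\[
\|(P1_\Delta(h)-1_{\Delta_\alpha}(h))u\|_F^2=\int_{\Delta\setminus\Delta_\alpha}F\,d\mu_\omega+\int_{\Delta_\alpha}(1-F)\,d\mu_\omega=0\quad\text{a.s.}\qedhere
\]
\end{proof}

\begin{remark}
Let $h$ be the Anderson model on $\mathbb Z^d$, or on the Cayley graph of any infinite finitely generated group, with iid Gaussian potential. Let $\mathcal N$ be the algebra of covariant random operators. Assumption II (after scaling), (a) and (b) hold. Let $\Delta$ be the set of energies at which the divergence in (c) holds a.s. By the Simon--Wolff criterion \cite{SW} and the zero-one law above, $1_\Delta(h)$ is the projection onto the continuous subspace. So on this subspace, every covariant bounded operator that commutes with $h$ is a non-random function of $h$.
\end{remark}

We now combine the two theorems.

\begin{theorem}\label{thm33}
Let $h_1,\dots,h_q$ be the Toeplitz or the Hankel operators of Section \ref{sec2}.
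\vskip3pt
\noindent(i) $W^*(h_1)$ is maximal abelian in $\R$.
\vskip3pt
\noindent(ii) If $b\in\R$ and $e^{\ii th_1}b=be^{\ii th_2}$ for all $t$, then $b=0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm32} with $h=h_1\oplus\dots\oplus h_q$, with $\mathcal N$ the $q\times q$ matrices over $\R$, and with $\Delta=\mathbb R$. The projection $P_{\rm ac}$ is measurable and covariant, so it lies in $\mathcal N$. Conditions (a) and (b) were checked in Section \ref{sec2}, and (c) is Theorem \ref{thm31}.

Let $P\in\mathcal N$ be a projection that commutes with $h$, and take $\alpha=(i,0)$. By (\ref{column}), the $i$th column of $P-1_{\Delta_\alpha}(h)$ vanishes. So $P\in W^*(h_1)\oplus\dots\oplus W^*(h_q)$. The commutant of $h$ in $\mathcal N$ is generated by its projections, and hence equals this direct sum. Parts (i) and (ii) follow by considering matrices supported on the entries $(1,1)$ and $(1,2)$.
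\end{proof}

\begin{corollary}
In both the Toeplitz and the Hankel case, $W^*(y_1,\tilde y_1)$ and $W^*(h_1,\dots,h_q)$, $q\ge2$, are isomorphic to the hyperfinite $\mathrm{II}_1$ factor.
\end{corollary}

\begin{proof}
Almost surely, $y_1$ and $\tilde y_1$ have simple pure point spectrum. By (\ref{overlap}), a.s.\ no eigenvector of one is orthogonal to an eigenvector of the other. So if $b\in\R$ commutes with both, then $b(\omega)$ is scalar, and it is constant by ergodicity.

If $b\in\R$ commutes with $h_1$ and $h_2$, then by Theorem \ref{thm33}(i) it is a function of each of them. By independence, it is non-random. Varying one coordinate shows that $b$ commutes with every $u_kWu_k^*$. So it commutes with $y_1$ and $\tilde y_1$, and is scalar.

Thus both algebras are subfactors of $\R$. They are infinite-dimensional, since $\gamma$ has no atoms. By \cite{Connes}, every infinite-dimensional subfactor of $\R$ is isomorphic to $\R$.
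\end{proof}

\section{Quantum ergodicity of Toeplitz and Hankel matrices}\label{sec4}
In this section $h=h_1$, and $M_n$ is the first of the independent copies in Theorem \ref{thm21}. Let $E_s$, $0<s<1$, be the $s$-quantile of $\gamma$. For an $n\times n$ matrix $B$, put
\[
\langle B\rangle_s=\langle\psi_{\lceil sn\rceil},B\psi_{\lceil sn\rceil}\rangle .
\]
We regard $\langle B\rangle$ as an element of $\mathbb L=L^2(\PP\otimes ds)$. It does not change when $B$ is conjugated by $e^{\ii tM_n}$. So for all $L>0$,
\begin{equation}\label{average}
\|\langle B\rangle\|_{\mathbb L}\le\Big\|\frac1L\int_0^Le^{\ii tM_n}Be^{-\ii tM_n}\,dt\Big\|_2\le\|B\|_2 .
\end{equation}
This use of time averages is the classical route to quantum ergodicity; see \cite{Zel}.

\subsection{Polynomial observables}
For $b\in L^2(\R)$, let $F_b(h)$ be the orthogonal projection of $b$ onto $L^2(W^*(h))$. That is, $F_b\in L^2(\gamma)$, and $\varphi(bf(h))=\int F_bf\,d\gamma$ for all bounded $f$.

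\begin{theorem}\label{thm41}
Suppose Assumption I holds. Let $B_n$ be a fixed polynomial in the matrices of Theorem \ref{thm21}, and let $b$ be the same polynomial in their limits. Then
\[
\lim_{n\to\infty}\int_0^1\E\big|\langle B_n\rangle_s-F_b(E_s)\big|^2\,ds=0 .
\]
\end{theorem}

\begin{proof}
Since $\gamma$ has sub-Gaussian moments, polynomials are dense in $L^4(\gamma)$. By Theorem \ref{thm21} and H\"older's inequality, for bounded Lipschitz $f_1,f_2$,
\begin{equation}\label{two}
\varphi_n\big(B_n^*f_1(M_n)B_nf_2(M_n)\big)\to\varphi\big(b^*f_1(h)bf_2(h)\big),\qquad \varphi_n\big(B_nf_1(M_n)\big)\to\varphi\big(bf_1(h)\big).
\end{equation}
Let $f$ be bounded and Lipschitz, and let $b_L=L^{-1}\int_0^Le^{\ii th}be^{-\ii th}\,dt$. Apply (\ref{average}) to $B_n-f(M_n)$, expand the square and use (\ref{two}). This gives
\[
\limsup_{n\to\infty}\|\langle B_n\rangle-\langle f(M_n)\rangle\|_{\mathbb L}\le\|b_L-f(h)\|_2 .
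\]
By the mean ergodic theorem, time averages in $L^2(\R)$ converge to the projection onto the invariant vectors. For a bounded element, the limit is bounded and commutes with $h$. By Theorem \ref{thm33}(i) it lies in $W^*(h)$. By density, the space of invariant vectors is $L^2(W^*(h))$. Hence $b_L\to F_b(h)$, and the right side above tends to $\|F_b-f\|_{L^2(\gamma)}$.

By the a.s.\ convergence of the ESD, $\langle f(M_n)\rangle_s=f(\lambda_{\lceil sn\rceil})$ converges to $f(E_s)$ in $\mathbb L$. Now let $f\to F_b$ in $L^2(\gamma)$.
\end{proof}

\begin{example}
The map $A(\omega)\mapsto d^*A(\theta\omega)d$ preserves $\varphi$, fixes $h$, and exchanges $y_1$ and $\tilde y_1$. So $F_{y_1}(E)=F_{\tilde y_1}(E)=E/\sqrt2$. Thus, under Assumption I, for most $j$ each of $Y_n/\sqrt2$ and $\tilde Y_n/\sqrt2$ contributes $\lambda_j/2+o(1)$ to $\lambda_j=\langle\psi_j,M_n\psi_j\rangle$.
\end{example}

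\subsection{The mass profile of the eigenvectors}
Left multiplication by $X$ and right multiplication by $h$ commute on $L^2(\R)$. Disintegrate their joint spectral measure at the vector $1$. This gives probability measures $\rho_E$ on $[0,1]$, defined for $\gamma$-a.e.\ $E$, such that
\begin{equation}\label{profile}
\varphi\big(a(X)f(h)\big)=\int f(E)\int a(x)\,\rho_E(dx)\,\gamma(dE).
\end{equation}
The average $\int\rho_E\,\gamma(dE)$ is Lebesgue measure. So for $a\in L^\infty[0,1]$, the integral $\int a\,d\rho_E=F_{a(X)}(E)$ is well defined for $\gamma$-a.e.\ $E$.

We identify a vector $a_n\in\mathbb C^n$ with a diagonal matrix, and with the step function $x\mapsto a_n(\lfloor nx\rfloor)$. A uniformly bounded sequence converges \emph{weakly} to $a$ if $\int_0^xa_n\to\int_0^xa$ for every $x$. No regularity is required. For example, the indicator of the even coordinates converges weakly to $1/2$. The following is our main result.

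\begin{theorem}\label{thm42}
Let $M_n$ be the symmetric Toeplitz or the Hankel matrix, with iid input of mean $0$ and variance $1$. Let $a_n\in\mathbb C^n$ be deterministic and uniformly bounded, and suppose that $a_n$ converges weakly to $a\in L^\infty[0,1]$. Then
\[
\lim_{n\to\infty}\int_0^1\E\Big|\sum_{k=0}^{n-1}a_n(k)\,|\psi_{\lceil sn\rceil}(k)|^2-\int a\,d\rho_{E_s}\Big|^2\,ds=0 .
\]
\end{theorem}

Rapidly oscillating $a_n$ are not covered by Theorem \ref{thm21}. For them we use the next lemma, proved in the Appendix. Here $M_n'$ is an independent copy of $M_n$.

\begin{lemma}\label{lem41}
Suppose Assumption I holds. Let $a_n$ be real, deterministic and uniformly bounded, and let it converge weakly to $0$. Then for all $k,l\ge0$,
\[
\varphi_n\big(a_nM_n^ka_nM_n^l\big)-\varphi_n\big(a_n^2M_n^k(M_n')^l\big)\to0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm42}}]
\textbf{Step I. Truncation.} Replace the input by a truncated, centred and rescaled version $\bar\xi_j$, and call the new matrix $\bar M_n$. For Lipschitz $f$,
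\[
\|f(M_n)-f(\bar M_n)\|_2\le\operatorname{Lip}(f)\,\|M_n-\bar M_n\|_2=\operatorname{Lip}(f)\big(\E|\xi_0-\bar\xi_0|^2\big)^{1/2}.
\]
This can be made small uniformly in $n$. So (\ref{two}) holds for $B_n=c(X_n)$, $c\in C[0,1]$, without Assumption I. The rest of the proof of Theorem \ref{thm41} then gives
\begin{equation}\label{cont}
\langle c(X_n)\rangle_s\to\int c\,d\rho_{E_s}\quad\text{in }\mathbb L .
\end{equation}
Similarly, by polynomial approximation in $L^2(\gamma)$ and truncation, Lemma \ref{lem41} holds without Assumption I when the powers are replaced by bounded Lipschitz functions. In the same way, $\varphi_n(e^{\ii tM_n}e^{-\ii tM_n'})\to\varphi(e^{\ii th_1}e^{-\ii th_2})$.

\step{Step II. The case $a=0$.} We may assume that $a_n$ is real and $|a_n|\le1$. Put $U_n(t)=\E e^{\ii tM_n}$. By Step I,
\[
\varphi_n\big(a_ne^{\ii tM_n}a_ne^{-\ii tM_n}\big)=n^{-1}\Tr\big(a_n^2U_n(t)U_n(t)^*\big)+o(1).
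\]
The first term on the right lies between $0$ and $n^{-1}\Tr(U_n(t)U_n(t)^*)=\varphi_n(e^{\ii tM_n}e^{-\ii tM_n'})$. Expanding the square in (\ref{average}), we obtain
\[
\limsup_{n\to\infty}\|\langle a_n\rangle\|_{\mathbb L}^2\le\frac1{L^2}\int_0^L\!\!\int_0^L\varphi\big(e^{\ii(t-t')h_1}e^{-\ii(t-t')h_2}\big)\,dt\,dt'=\Big\|\frac1L\int_0^Le^{\ii th_1}e^{-\ii th_2}\,dt\Big\|_2^2 .
\]
By the mean ergodic theorem, the last average converges as $L\to\infty$ to some $b\in\R$ with $e^{\ii th_1}b=be^{\ii th_2}$ for all $t$. By Theorem \ref{thm33}(ii), $b=0$.

\step{Step III. General $a$.} Let $\bar a_n$ be the vector of averages of $a$ over the intervals $[k/n,(k+1)/n)$. By Step II, $\langle a_n-\bar a_n\rangle\to0$ in $\mathbb L$. For $c\in C[0,1]$, both $\|F_{a(X)}-F_{c(X)}\|_{L^2(\gamma)}$ and $\limsup_n\|\langle\bar a_n-c(X_n)\rangle\|_{\mathbb L}$ are at most $\|a-c\|_{L^2[0,1]}$. Apply (\ref{cont}) and let $c\to a$ in $L^2[0,1]$.
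\end{proof}

\begin{corollary}\label{cor41}
(i) If the input is iid with mean $0$ and variance $1$, then (\ref{main}) holds.
\vskip3pt
\noindent(ii) For $\gamma$-a.e.\ $E$, the measure $\rho_E$ has no atoms.
\vskip3pt
\noindent(iii) The map $E\mapsto\rho_E$ is not $\gamma$-a.e.\ constant. In particular, $\rho_E$ is not uniform for a set of $E$ of positive $\gamma$-measure.
\end{corollary}

\begin{proof}
(i) Otherwise there are sets $A_n$ for which the average variance stays above some $\delta>0$ along a subsequence. Along a further subsequence, $1_{A_n}$ converges weakly. The proof of Theorem \ref{thm42} applies along subsequences, and its limit is non-random. This is a contradiction.
\vskip5pt
\noindent(ii) Let $c_k(s)=\int e^{2\pi\ii kx}\rho_{E_s}(dx)$. Suppose that $\|c_k\|_{L^2[0,1]}\ge\delta>0$ for infinitely many $k\ge1$. Let $k(n)\to\infty$ through such values, and put $a_n=e^{2\pi\ii k(n)X_n}$. If $k(n)$ grows slowly enough, then $\langle a_n\rangle-c_{k(n)}\to0$ in $\mathbb L$ by (\ref{cont}), and $a_n\to0$ weakly. This contradicts Theorem \ref{thm42}. So $c_k\to0$ in $L^2[0,1]$, and the claim follows from Wiener's lemma.
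\vskip5pt
\noindent(iii) We compute moments from (\ref{volume}), fixing the starting point $x$ of the path. Each non-crossing pairing contributes $1$.

In the Toeplitz case, the fourth moment has two non-crossing pairings and one crossing pairing. The latter contributes the area of $\{(x_1,x_3)\in[0,1]^2:0\le x_1+x_3-x\le1\}$, which is $\frac12+x(1-x)$. Hence
\[
\int E^4\rho_E(dx)\,\gamma(dE)=\Big(\frac52+x(1-x)\Big)dx .
\]
In the Hankel case, only pairings that match odd steps with even steps have positive volume. For the sixth moment these are the five non-crossing pairings and $\{(1,4),(2,5),(3,6)\}$. For the last one, $x_3=x+t$, $x_4=x_1-t$ and $x_5=x_2+t$. It contributes $\int_{-x}^{1-x}(1-|t|)^2dt=\frac13+x(1-x)$. Hence
\[
\int E^6\rho_E(dx)\,\gamma(dE)=\Big(\frac{16}3+x(1-x)\Big)dx .
\]
If $\rho_E$ were constant, it would equal its average, which is Lebesgue measure. Both densities above would then be constant.
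\end{proof}

\begin{remark}
The two densities integrate to $8/3$ and $11/2$, the known fourth Toeplitz and sixth Hankel moments. Both are largest at $x=1/2$. So, when weighted towards large $|\lambda_j|$, the eigenvectors favour the middle coordinates. We do not know whether $\rho_E$ has a density.
\end{remark}

\appendix
\section{Proofs of the auxiliary lemmas}
\begin{proof}[\textbf{Proof of Lemma \ref{lem21}}]
We drop the index $i$. Almost surely $\sum_k\|V_k\|^2/(1+k^2)<\infty$. So by (\ref{overlap}), $h^0=(y+\tilde y)/\sqrt2$ is defined and symmetric on $\mathcal D$. Let $h^{(m)}\in\R$ be obtained by replacing $V_k$ with $V_k1\{\|V_k\|\le m\}$. For $\phi\in\mathcal D$, $h^{(m)}\phi\to h^0\phi$ a.s.\ and in mean square.

Let $Q_\pm(\omega)$ be the projection onto $((h^0\pm\ii)\mathcal D)^\perp$. It is measurable and covariant, so it lies in $\R$. Since $Q_\pm(h^0\pm\ii)u_0=0$,
\[
\lim_{m\to\infty}\varphi(Q_\pm h^{(m)})\pm\ii\varphi(Q_\pm)=0 .
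\]
As $\varphi$ is a trace, $\varphi(Q_\pm h^{(m)})$ is real. So $Q_\pm=0$, which proves essential self-adjointness.

It follows that the resolvents of $h^{(m)}$ converge strongly to those of the closure $h$, a.s., and hence in $\|\cdot\|_2$. Also, $h^{(m)}$ converges in $L^p(\R)$ to the element $(y+\tilde y)/\sqrt2$ of that space. So this element has the same resolvents as $h$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem31}}]
Write a real symmetric matrix as $B=U+\sigma I$ with $\Tr U=0$. For bounded continuous real $f$ on $\V$, define
\[
\kappa_B(f)=(fp)(B)\quad(r=1),\qquad \kappa_B(f)=|\sigma|\int_0^{2\pi}(fp)(U+\sigma n_\vartheta)\,d\vartheta\quad(r=2).
\]
Here $n_\vartheta=\cos\vartheta\,\mathsf s_3+\sin\vartheta\,\mathsf s_1=2vv^T-I$, with $v=(\cos\frac\vartheta2,\sin\frac\vartheta2)^T$. Then $\kappa_B(f)$ is continuous in $B$. It is also bounded in $B$. For $r=2$ this holds because $p$ is Gaussian and any circle has length at most $2\pi R$ inside a disc of radius $R$.

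For $r=2$, the eigenvalues of $V-B$ are $\pm\|V-U\|-\sigma$. Polar coordinates around $U$ (or a translation, if $r=1$) give, for $\delta>0$,
\begin{equation}\label{polar}
\frac1\pi\int(fp)(V)\,\im\Tr(V-B-\ii\delta)^{-1}dV=\int\frac{\delta}{\pi(s^2+\delta^2)}\,\kappa_{B+sI}(f)\,ds .
\end{equation}
For $\Sigma=B_1+\ii B_2$, with $B_1,B_2$ real symmetric and $B_2\ge0$, define
\[
\kappa_\Sigma(f)=\int\kappa_{B_1+wB_2}(f)\,\frac{dw}{\pi(1+w^2)} .
\]
This is bounded and continuous in $\Sigma$. The function $w\mapsto\im\Tr(V-B_1-wB_2-\ii\delta)^{-1}$ is bounded and harmonic on the closed upper half-plane. Apply Poisson's formula at $w=\ii$, use (\ref{polar}), and let $\delta\downarrow0$. For $B_2>0$ we get
\[
\frac1\pi\int(fp)(V)\,\im\Tr(V-\Sigma)^{-1}dV=\kappa_\Sigma(f).
\]
Take $\Sigma=\Sigma(E+\ii\epsilon)$, so that $(V-\Sigma)^{-1}=g$. With $f=1$ this proves (i). Next, integrate in $E$ against a continuous function with compact support, and let $\epsilon\downarrow0$. By dominated convergence, for fixed $\hat\omega$,
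\begin{equation}\label{disint}
p(V)\,dV\,\mu_\omega(dE)=\kappa_{\Sigma(E)}(dV)\,dE .
\end{equation}
The measure $\kappa_\Sigma$ is non-zero whenever $\Tr\Sigma\ne0$. This proves (ii). Part (iv) follows from the definition of $\kappa_B$.

For (iii), we show that $\kappa_\Sigma$ has a density if $B_2\ne0$. This is clear for $r=1$. For $r=2$, write $B_j=U_j+\sigma_jI$, so that $\sigma_2>0$. Then $\kappa_\Sigma$ is the image of an absolutely continuous measure under the smooth map
\[
(w,\vartheta)\mapsto U_1+wU_2+(\sigma_1+w\sigma_2)n_\vartheta .
\]
Its Jacobian is $\pm(\sigma_1+w\sigma_2)(\sigma_2+\langle U_2,n_\vartheta\rangle)$, which is non-zero a.e.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem41}}]
By Step I of the proof of Theorem \ref{thm21}, we may take Gaussian input. If $k+l$ is odd, both terms vanish. So let $k+l=2m$, and expand both traces over closed paths $(j_0,j_1,\dots,j_{2m}=j_0)$. Put $j_s'=j_s$ in the Toeplitz case, and $j_s'=(-1)^sj_s$ in the Hankel case. Let $w_s=j_s'-j_{s-1}'$. In both cases, step $s$ uses the input variable with index $|w_s|$, and $\sum_sw_s=0$.

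By Wick's formula, we sum over pairings of the steps, with $w_s=\pm w_t$ for each pair $(s,t)$. If some pair has the sign $+$, then $\sum_sw_s=0$ is a non-trivial constraint, which leaves $O(n^m)$ paths. These are negligible against the normalization $n^{-m-1}$. So we may impose $w_s=-w_t$ for all pairs. For a given pairing $\varpi$, a path is then described by $j_0$ and one $w_s$ from each pair. These coordinates range over the lattice points of $(n-1)\Pi_\varpi$, where $\Pi_\varpi\subset\mathbb R^{m+1}$ is a fixed convex polytope. The same expansion shows that, for $a\in C[0,1]$,
\begin{equation}\label{volume}
\varphi\big(a(X)h^{2m}\big)=\sum_\varpi\int_{\Pi_\varpi}a(x_0)\,dx .
\end{equation}

In the first trace of the lemma, a path has weight $a_n(j_0)a_n(j_k)$. If no pair joins one of the first $k$ steps to one of the last $l$, then $j_k=j_0$. These are exactly the pairings that occur in the second trace, and the weights agree.

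For any other pairing, $j_k'-j_0'$ contains one of the free variables $w_s$ with coefficient $1$. So a unimodular change of variables makes $j_0$ and $j_k$ two of the $m+1$ coordinates. Let $\Pi$ be the image of $\Pi_\varpi$. Only $O(n^m)$ lattice cells meet the boundary of $(n-1)\Pi$. Hence this pairing contributes
\[
\int_{\Pi}a_n(x_0)a_n(x_1)\,dx+O(1/n).
\]
This tends to $0$, because $a_n(x_0)a_n(x_1)\to0$ weakly in $L^2([0,1]^2)$.
\end{proof}

\end{document}
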